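\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,framed,hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Joint}{\cA_{\rm Joint}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\error}{error}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs of Closure for Online Prediction\\ and Private Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take one function from each of $k$ classes of Littlestone dimension at most $d$, and combine them by a fixed boolean rule. Alon, Beimel, Moran, and Stemmer proved that the resulting class has Littlestone dimension $\tilde O(2^{2k}k^2d)$, and the right order is known to be $kd\log k$. We prove the bound $2.41\,kd\log(2k)$ by a one-paragraph induction that counts leaves. It starts from the definition of the dimension and uses no learning algorithm, covering number, or Sauer--Shelah lemma. The same count gives the leading constant $1$ as $k\to\infty$, and we show that this constant is optimal.

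We also give a short proof of the companion closure theorem for private PAC learning. It relabels the sample only once, and it handles improper learners without the generalization theorem for differential privacy.
\end{abstract}

\section{Introduction}

This paper gives short proofs that learnability survives boolean aggregation, first in the online model and then in the differentially private PAC model. Throughout, $G:\{0,1\}^k\to\{0,1\}$ is an arbitrary function, $\cH_1,\ldots,\cH_k\subseteq\{0,1\}^X$ are nonempty classes, and
\[
G(\cH_1,\ldots,\cH_k)=\bigl\{x\mapsto G(h_1(x),\ldots,h_k(x)) : h_i\in\cH_i\bigr\}.
\]
Logarithms are in base $2$.

\paragraph{Closure for Online Learning.}
The optimal number of mistakes in learning a class online is its Littlestone dimension~\cite{Lit}. The main theorem of Alon, Beimel, Moran, and Stemmer~\cite[Theorem~2.1]{ABMS} says that if every $\cH_i$ has dimension at most $d$, then $G(\cH_1,\ldots,\cH_k)$ has dimension $\tilde O(2^{2k}k^2d)$. Their proof combines agnostic online learning, online boosting, weighted majority, and a normal form for $G$.

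Two shorter proofs are known, and both give $O(kd\log k)$. The first predates~\cite{ABMS}. It is due to Auer and Long~\cite{AL}, was sharpened by Geneson and Tang~\cite{GT}, and constructs an online learner. The second, by Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM}, goes through sequential covering numbers. The statement itself involves nothing but shattered trees, which suggests the following question.

\begin{question}\label{q:online}
Can the closure theorem be proved directly from the definition of a shattered tree?
\end{question}

\paragraph{Closure for Differentially Private Learning.}
The second main result of~\cite{ABMS} turns private learners for the $\cH_i$ into a private learner for the aggregate. The algorithm has $k$ adaptive rounds, each of which relabels part of the sample. For improper learners, the analysis introduces an auxiliary algorithm that publishes some of the data, and applies to it the theorem that privacy implies generalization.

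\begin{question}\label{q:private}
Is a single relabeling, analyzed by ordinary VC bounds, enough?
\end{question}

We answer both questions positively. The results of~\cite{ABMS} on the threshold dimension are not considered here.

\paragraph{Organization.}
Section~\ref{sec:main} states the results and compares the proofs with earlier ones. Section~\ref{sec:prelim} gives the definitions. The main theorem is proved in Section~\ref{sec:upper}, which relies only on Section~\ref{sec:prelimL}. Section~\ref{sec:private} treats private learning and is independent of Section~\ref{sec:littlestone}.

\section{Main Results and Techniques}\label{sec:main}

\begin{theorem}[Closure for the Littlestone Dimension]\label{thm:main}
Let $D=\sum_{i=1}^k\Ldim(\cH_i)$ be finite. Then
\[
\Ldim\bigl(G(\cH_1,\ldots,\cH_k)\bigr)\le 2.41\,D\log(2k).
\]
For $k\ge4$, the left-hand side is also at most $D\bigl(\log k+\log\log k+O(1)\bigr)$.
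\end{theorem}

Since $D\le kd$, this contains Theorem~2.1 of~\cite{ABMS} and its improvement in~\cite{GGKM}. It also gives the bound $(1+o(1))D\log k$ of~\cite{GT}. Our contribution here is the proof, not the bound.

Geneson and Tang showed that the dimension can be as large as $\frac12kd\log k$ when $k$ is a power of two. A short example removes the factor $\frac12$.

\begin{prop}[The Leading Constant Is Optimal]\label{prop:lower}
For all $k,d\ge1$ there are classes $\cH_1,\ldots,\cH_k$ of Littlestone dimension at most $d$ with
$\Ldim(\cH_1\vee\cdots\vee\cH_k)\ge kd(\log k-3)$.
\end{prop}

Thus the worst case is $(1+o(1))\,kd\log k$ as $k\to\infty$, uniformly in $d$. We turn to private learning.

\begin{theorem}[Closure for Private Learning]\label{thm:private}
Let $0<\alpha,\beta\le1/2$ and $\delta\ge0$. Suppose that each $\cH_i$ has a possibly improper $(1,\delta)$-private, $(\alpha/k,\beta/k)$-accurate learner $\cA_i$ with sample complexity $m_i$. Then $G(\cH_1,\ldots,\cH_k)$ has a $(6,3\delta)$-private, $(6\alpha,10\beta)$-accurate learner with sample complexity
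\[
n=O\left(\sum_{i=1}^k\Bigl(m_i+\frac k\alpha\Bigl(\VC(\cH_i)\log\frac k\alpha+\log\frac k\beta\Bigr)\Bigr)\right).
\]
If all the $\cA_i$ are proper, so is this learner.
\end{theorem}

Theorem~7.1 of~\cite{ABMS} has privacy $(O(1),O(\delta))$, accuracy $(O(\alpha),O(\beta+\delta n))$, and sample complexity $n=O\bigl(\sum_i m_i+(k^3v+k^2\log(k/\beta))/\alpha^2\bigr)$. Its statement takes $v=\VC(G(\cH_1,\ldots,\cH_k))$, and its proof also uses $v$ as an upper bound on each $\VC(\cH_i)$; see the last display in the proof of Lemma~7.3 there. With that reading of $v$, it follows from Theorem~\ref{thm:private}. For degenerate aggregates, where some $\VC(\cH_i)$ is much larger than $v$, we claim only the bound displayed above.

For proper learners, Karni and Tsfadia~\cite{KT} already obtain a dimension term that is nearly linear in $1/\alpha$, together with a better dependence on $k$, by a more elaborate sequential algorithm.

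\subsection{Technical Overview}

\subsubsection{Littlestone Dimension}

Every boolean function walks down a labeled tree to one leaf. We show that the functions in $G(\cH_1,\ldots,\cH_k)$ reach at most $(2k)^D(3/2)^n$ of the $2^n$ leaves of a tree of depth $n$. The reason is that at the root each $\cH_i$ has a default answer, and departing from it lowers the dimension of $\cH_i$. The $k$ defaults determine one child. To enter the other child, one of the $k$ classes must lose a unit of dimension.

The one-step fact about default answers underlies Littlestone's optimal algorithm~\cite{Lit}, and both earlier short proofs ultimately rest on it. They differ from ours in what they build on top of it.
\begin{itemize}
\item The proof in~\cite{AL,GT} converts dimensions into learners and runs a weighted vote among a growing population of tuples of copies of these learners. It bounds the total weight from above, bounds from below the weight of a tuple that was given only correct labels, and converts the mistake bound back into a dimension.
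\item The proof in~\cite{GGKM} introduces $0$-covers of trees and imports the Sauer--Shelah lemma for them from Rakhlin, Sridharan, and Tewari~\cite{RST}. It then shows that covers multiply, shows that a shattered tree needs a cover of size $2^n$, and solves $2^n\le(en/d)^{kd}$.
\end{itemize}
Our whole proof is one induction of the kind needed for the imported lemma alone, and it ends in an inequality that is linear in $n$ after taking logarithms.

The ingredients have clear precedents. The $k$-way branching and the geometric weights correspond to the splitting and discounting of copies in~\cite{AL,GT}. For $k=1$, the recursion is the one behind Bhaskar's thicket Sauer--Shelah lemma~\cite{Bha}. Doron-Arad, Mehalel, and Mossel~\cite{DMM} apply that lemma to an enlarged tree in order to analyze autoregressive composition.

Alon et al.\ saw no way to derive closure from leaf counts, and Ghazi et al.\ suggested that the extra strength of covers was crucial. The obstacle is that leaf counts do not multiply, because $h_i$ need not follow the path of $G(h_1,\ldots,h_k)$. We avoid it by counting leaves only for the aggregate. The individual classes enter only through their dimensions.

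\subsubsection{Private Learning}

As in~\cite{ABMS}, each $\cA_i$ gets its own block of the sample. We relabel all blocks at once, using a tuple $(c_1,\ldots,c_k)$ whose aggregate fits the data. At each point we record just two bits of the tuple: the value of the aggregate, and the value of the one $c_i$ whose block contains the point. A point then has four possible records, whatever $k$ is, and this keeps the privacy loss constant.

Relabeling by the exponential mechanism~\cite{MT}, and analyzing it by deleting the changed point, are due to Beimel, Nissim, and Stemmer~\cite{BNS}. Running a learner on a subsample drawn with replacement is from Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV}. We prove what we need of both.

For improper learners, note that once the unlabeled input and the coins of $\cA_i$ are fixed, its output lies in a short list, with one entry for each labeling by $\cH_i$. The unused points of the block are a fresh test set for that list. Listing the outputs of a learner over all labelings is an idea of Hopkins, Kane, Lovett, and Mahajan~\cite{HKLM}. Here the list appears only in the analysis.

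\section{Preliminaries}\label{sec:prelim}

\subsection{The Littlestone Dimension}\label{sec:prelimL}

A \emph{tree of depth $n$} is a complete binary tree with $2^n$ leaves in which every internal node carries a point of $X$ and has children named $0$ and $1$. A function $f:X\to\{0,1\}$ walks down from the root, moving to child $f(x)$ at a node that carries $x$. It \emph{reaches} the leaf at which the walk ends. A class reaches the leaves that its members reach, and it \emph{shatters} the tree if it reaches all of them. The \emph{Littlestone dimension} $\Ldim(\cH)$ is the largest depth of a tree shattered by $\cH$, with $\Ldim(\emptyset)=-1$.

\subsection{Private Learning}

This subsection is used only in Section~\ref{sec:private}. We make the customary measurability assumptions.

An algorithm $\cA$ is \emph{$(\varepsilon,\delta)$-private} if $\Pr[\cA(S)\in E]\le e^\varepsilon\Pr[\cA(S')\in E]+\delta$ for every event $E$ and all samples $S,S'$ that differ in one entry. Applying this $r$ times with $\varepsilon=1$ shows that if $S,S'$ differ in at most $r$ entries, then
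\begin{equation}\label{eq:group}
\Pr[\cA(S)\in E]\le e^r\bigl(\Pr[\cA(S')\in E]+\delta\bigr).
\end{equation}
For a distribution $\cP$ on $X$, let $\error_\cP(f,g)=\Pr_{x\sim\cP}[f(x)\ne g(x)]$. A learner for $\cH$ with sample complexity $m$ is \emph{$(\alpha,\beta)$-accurate} if for every $\cP$ and every $f\in\cH$, given $m$ independent points from $\cP$ labeled by $f$, with probability at least $1-\beta$ it returns $h$ with $\error_\cP(h,f)\le\alpha$. It is \emph{proper} if it always returns a member of $\cH$.

We use two classical facts. The first is the Sauer--Shelah lemma~\cite{Sau}: a class of VC dimension $v\ge1$ has at most $(es/v)^v$ patterns on any $s\ge v$ points. The second is the following inequality.

\begin{theorem}[Vapnik--Chervonenkis; see~\cite{AST}]
Let $\cF$ be a family of subsets of $X$ with at most $\Pi$ patterns on any $2s$ points, and let $\hat\cP$ be the empirical distribution of $s$ independent points from $\cP$. For $\gamma>0$, the probability that some $F\in\cF$ has $\cP(F)-\hat\cP(F)>\gamma\sqrt{\cP(F)}$ is at most $4\Pi e^{-\gamma^2s/4}$.
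\end{theorem}

Taking $\gamma^2=\tau/2$ gives, for every $\tau>0$,
\begin{equation}\label{eq:vc}
\Pr\bigl[\exists F\in\cF:\ \hat\cP(F)\le\tau\ \text{ and }\ \cP(F)>2\tau\bigr]\le4\Pi e^{-\tau s/8}.
\end{equation}

\section{Closure of Littlestone Classes}\label{sec:littlestone}

\subsection{The Upper Bound}\label{sec:upper}

\begin{lemma}[Counting Leaves]\label{lem:leaves}
Let $0<t<1$. If $\sum_i\Ldim(\cH_i)\le D$, then $G(\cH_1,\ldots,\cH_k)$ reaches at most $(k/t)^D(1+t)^n$ leaves of any tree of depth $n$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all nonempty classes and all $D$ at once. The case $n=0$ holds since $D\ge0$. Let $n\ge1$ and let $x$ be the point at the root. For each $i$, choose a bit $b_i$ such that
\[
\cH_i'=\{h\in\cH_i:h(x)\ne b_i\}
\]
has smaller dimension than $\cH_i$. Such a bit exists: otherwise both halves of $\cH_i$ would shatter trees of depth $\Ldim(\cH_i)$, and joining these under $x$ would give a deeper tree shattered by $\cH_i$. Put $M=(k/t)^D(1+t)^{n-1}$. By induction, at most $M$ leaves are reached below the child $G(b_1,\ldots,b_k)$. A function $G(h_1,\ldots,h_k)$ that moves to the other child has $h_i(x)\ne b_i$ for some $i$, so it lies in one of the $k$ classes $G(\cH_1,\ldots,\cH_i',\ldots,\cH_k)$. Each of these is empty or, by induction with $D-1$, reaches at most $(t/k)M$ leaves of the subtree at that child. The total is at most $M+k\cdot(t/k)M=(1+t)M$.
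\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If a tree of depth $n$ is shattered, then $2^n\le(k/t)^D(1+t)^n$, that is,
\[
n\le\frac{D\log(k/t)}{1-\log(1+t)}.
\]
Take $t=1/2$ for the first bound, noting that $1/\log(4/3)<2.41$, and $t=1/\log k$ for the second.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $X$ consist of the pairs $(a,B)$ with $a\in[kd]$ and $B\subseteq[k]$. Let $\cH_i$ consist of the functions $h_{i,A}$, for $A\subseteq[kd]$ with $|A|\le d$, where
\[
h_{i,A}(a,B)=1\iff a\in A\ \text{ and }\ i\in B.
\]
In a tree shattered by $\cH_i$, some $h_{i,A}$ follows the all-$1$ path, so every point $(a,B)$ on this path has $a\in A$ and $i\in B$. No $a$ occurs twice on the path. Indeed, each member of $\cH_i$ would take equal values at the two nodes, so none would enter child $0$ of the later one. Hence $\Ldim(\cH_i)\le d$.

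Split $[kd]$ into $d$ consecutive groups of size $k$, and let $\sigma:[kd]\to[k]$ be any map that is a bijection on each group. The function $\bigvee_i h_{i,\sigma^{-1}(i)}$ equals $1$ at $(a,B)$ exactly when $\sigma(a)\in B$. Build a tree that determines $\sigma(1),\sigma(2),\ldots$ in turn by such questions. When $j$ values remain unused in the current group, it selects $2^{\lfloor\log j\rfloor}$ of them and performs a binary search among these with $\lfloor\log j\rfloor$ questions. Every leaf determines a valid $\sigma$, and the corresponding function reaches that leaf. So the tree is shattered, and its depth is
\[
d\sum_{j=1}^k\lfloor\log j\rfloor\ \ge\ d(\log k!-k)\ \ge\ kd(\log k-3).\qedhere
\]
\end{proof}

\section{Closure of Private Learning}\label{sec:private}

We now prove Theorem~\ref{thm:private}. Put $\eta=\alpha/k$, and choose integers $n_1,\ldots,n_k$ such that
\begin{enumerate}
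\item[(a)] $n_i\ge2m_i$;
\item[(b)] $e^{-\eta n_i/16}\le\beta/k$;
\item[(c)] for every $s\ge n_i$, the class $\cH_i$ has at most $e^{\eta s/32}$ patterns on any $2s$ points.
\end{enumerate}
By the Sauer--Shelah lemma we can take
\[
n_i=O\Bigl(m_i+\frac{\VC(\cH_i)\log(1/\eta)+\log(k/\beta)}{\eta}\Bigr),
\]
so $n=\sum_i n_i$ is as claimed. Partition $[n]$ into blocks $I_1,\ldots,I_k$ with $|I_i|=n_i$, and let $i(j)$ be the index of the block that contains $j$. For a tuple $c=(c_1,\ldots,c_k)$, write $G(c)$ for $G(c_1,\ldots,c_k)$.

\begin{framed}
\noindent\textbf{Algorithm $\Joint$.}\quad\textbf{Input:} a sample $S=(x_j,y_j)_{j\in[n]}$.
\begin{enumerate}
\item Form the finite set of two-bit patterns
\[
Z=\Bigl\{\bigl(c_{i(j)}(x_j),\,G(c)(x_j)\bigr)_{j\in[n]}\ :\ c\in\cH_1\times\cdots\times\cH_k\Bigr\}.
\]
Draw $z=(a_j,b_j)_{j\in[n]}$ from $Z$ with probability proportional to the weight $2^{-|\{j\,:\,b_j\ne y_j\}|}$.
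\item For each $i$, draw a sequence $J_i$ of $m_i$ independent uniform indices from $I_i$, and let $h_i$ be the output of $\cA_i$ on $(x_j,a_j)_{j\in J_i}$.
\item Return $G(h_1,\ldots,h_k)$.
\end{enumerate}
\end{framed}

\begin{lemma}[Privacy]\label{lem:privacy}
$\Joint$ is $(6,3\delta)$-private.
\end{lemma}

\begin{proof}
Let $S,S'$ differ only in entry $j\in I_i$, and let $w$ be $z$ with entry $j$ deleted. The possible values of $w$ are the same for $S$ and $S'$, and so is the weight $u(w)$ computed from the entries other than $j$. On either input, $w$ has at least one extension in $Z$, and at most two for each value of $b_j$. The total weight of its extensions therefore lies between $u(w)/2$ and $3u(w)$. So the distributions $p$ and $p'$ of $w$ on the two inputs are both within a factor of $6$ of $u(w)/\sum_{w'}u(w')$, and $p\le36p'$.

Fix an event $E$. Let $r$ be the number of occurrences of $j$ in $J_i$; it is independent of $z$. By (a),
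\[
\Pr[r=0]\ge1-\frac{m_i}{n_i}\ge\frac12
\qquad\text{and}\qquad
\mathbb{E}[e^r]=\Bigl(1+\frac{e-1}{n_i}\Bigr)^{m_i}\le3.
\]
Let $q(w)$ be the probability that the output lies in $E$, given $w$ and $r=0$. It is the same for $S$ and $S'$, since Step~2 then never reads entry $j$.

Now condition on $z$ and on the positions at which $j$ occurs in $J_i$. Replacing these occurrences by independent uniform indices from $I_i\setminus\{j\}$ produces the experiment that defines $q(w)$. It changes at most $r$ entries of the input of $\cA_i$, and no input of another learner. By \eqref{eq:group}, the conditional probability of $E$ is at most $e^r(q(w)+\delta)$. Averaging,
\begin{align*}
\Pr[\Joint(S)\in E]&\le3\sum_w p(w)q(w)+3\delta\\
&\le108\sum_w p'(w)q(w)+3\delta\ \le\ 216\Pr[\Joint(S')\in E]+3\delta,
\end{align*}
where the last step uses $\Pr[r=0]\ge1/2$. Finally, $216<e^6$.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:accuracy}
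$\Joint$ is a $(6\alpha,10\beta)$-accurate learner for $G(\cH_1,\ldots,\cH_k)$.
\end{lemma}

\begin{proof}
Let $S$ be drawn from $\cP$ and labeled by $f\in G(\cH_1,\ldots,\cH_k)$. Let $c$ be a tuple that produces $z$, chosen as a function of $S$ and $z$. Then
\begin{equation}\label{eq:triangle}
\error_\cP\bigl(G(h_1,\ldots,h_k),f\bigr)\le\error_\cP(G(c),f)+\sum_{i=1}^k\error_\cP(h_i,c_i).
\end{equation}

\emph{The first term.}
By (c), the tuples have at most $e^{\alpha n/32}$ joint patterns on any $2n$ points. In particular $|Z|\le e^{\alpha n/32}$. Some member of $Z$ has weight $1$, so the probability that $G(c)$ makes more than $\alpha n$ errors on $S$ is at most $|Z|2^{-\alpha n}\le e^{-\alpha n/16}\le\beta$, by (b). Apply \eqref{eq:vc} with $\tau=\alpha$ to the sets $\{x:G(c')(x)\ne f(x)\}$, where $c'$ ranges over all tuples. Its right-hand side is at most $4e^{\alpha n/32-\alpha n/8}\le4\beta$. Hence $\error_\cP(G(c),f)\le2\alpha$, except with probability $5\beta$.

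\emph{The remaining terms.}
Fix $i$. Given $S$ and $z$, the input of $\cA_i$ is an i.i.d.\ sample from the empirical distribution of block $I_i$, labeled by $c_i$. So, except with probability $\beta/k$, the functions $h_i$ and $c_i$ disagree on at most $\eta n_i$ entries of the block.

Next, condition instead on $J_i$, on the points $(x_j)_{j\in J_i}$, and on the coins of $\cA_i$. This fixes the list $L$ of outputs of $\cA_i$ over all labelings of these points by members of $\cH_i$. Whatever $z$ turns out to be, $h_i\in L$. The entries of the block that do not occur in $J_i$ are still independent draws from $\cP$, and their number $s$ satisfies $n_i/2\le s\le n_i$. By (c), $|L|\le e^{\eta n_i/32}$, and so the sets
\[
\{x:h(x)\ne g(x)\}\qquad(h\in L,\ g\in\cH_i)
\]
have at most $e^{\eta n_i/16}$ patterns on any $2s$ points. Apply \eqref{eq:vc} to these sets and these $s$ entries, with $\tau=2\eta$. Its right-hand side is at most $4e^{\eta n_i/16-\eta n_i/8}\le4\beta/k$. Since $\eta n_i\le2\eta s$, we conclude that $\error_\cP(h_i,c_i)\le4\eta$, except with total probability $5\beta/k$.

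By a union bound, \eqref{eq:triangle} is at most $2\alpha+4k\eta=6\alpha$, except with probability $10\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Combine Lemmas~\ref{lem:privacy} and~\ref{lem:accuracy}. If every $h_i$ lies in $\cH_i$, then the output lies in $G(\cH_1,\ldots,\cH_k)$.
\end{proof}

\begin{remark}[Agnostic Learning]
The case $k=1$, with $G$ the identity, also gives the realizable-to-agnostic reduction of~\cite[Theorem~2.4]{ABMS}. Realizability was used only for the first term of \eqref{eq:triangle}. For arbitrary labels, the same estimate $|Z|2^{-\alpha n}\le\beta$ bounds the probability that $c_1$ makes over $\alpha n$ more errors on $S$ than the best member of $\cH_1$. Increase $n$, if necessary, to a large constant times $(\VC(\cH_1)+\log(1/\beta))/\alpha^2$. Then, except with probability $\beta$, every member of $\cH_1$ has empirical error within $\alpha$ of its true error~\cite{Tal}. So $c_1$ has excess error at most $3\alpha$ and $h_1$ has excess error at most $7\alpha$, except with probability $7\beta$.
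\end{remark}

\end{document}
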